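# A TOTALLY RELAXED SCHEME WITH A SPACE-INDEPENDENT RATE FOR STRONGLY PSEUDOMONOTONE EQUILIBRIUM PROBLEMS WITH BOUNDED SUBGRADIENTS AND A SLATER POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly pseudomonotone Equilibrium Problem (EP) that has a solution and whose diagonal subgradients are bounded on bounded sets. The feasible set is given by finitely many continuous convex inequalities with a known Slater point. We construct a self-adaptive, totally relaxed subgradient extragradient scheme that converges strongly with no hypothesis on the Banach space. After $N$ evaluations of the data its error is $O(N^{-1/q}\log N)$. The constant and the exponent $q$, which is not explicit, depend on numerical bounds for the data but not on the space. The convergence is linear if all subgradients are Lipschitz on bounded sets. In a 2-uniformly convex space, with constraints bounded on bounded sets, a variant attains the optimal order $N^{-1/2}$. Strong convergence is also obtained without a Slater point, provided the assumptions on the bifunction hold on a slightly larger sub-level set.

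*Key words and phrases.* Equilibrium problem, strongly pseudomonotone bifunction, relaxed projection, rate of convergence, superreflexive space.

2020 *Mathematics Subject Classification.* Primary: 47J25. Secondary: 46B10, 65K15, 90C33.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R\cup\{+\infty\}$. The Equilibrium Problem (EP) asks for $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad\text{for all } y\in C. \tag{1.1}$$

Its solution set is written $Sol(C,f)$. The choice $f(x,y)=\langle Ax,y-x\rangle$ gives the Variational Inequality Problem (VIP). We are interested in feasible sets

$$C=\{x\in E: h_i(x)\le 0,\ i=1,\dots,m\} \tag{1.2}$$

with convex $h_i$, onto which it may be hard to project.

Fukushima [8] and Censor et al. [5] replaced projections onto $C$ by projections onto half-spaces. In 2018, He et al. [10] linearized all the constraints in (1.2) and called the resulting Hilbert space method totally relaxed. Jolaoso et al. [12] carried it over to 2-uniformly convex and uniformly smooth Banach spaces.

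In the same spaces, Oyewole, Abass and Mewomo [19] combined it with the method of Vinh and Gibali [23]. Their Theorem 3.5 concerns a strongly pseudomonotone $f$ with bounded diagonal subgradients and a quasi-$\phi$-nonexpansive mapping $S$. Under a summability condition on the iterates, it asserts strong convergence, without a rate, to a point of $Sol(C,f)\cap F(S)$. Its proof applies pseudomonotonicity at points outside $C$, and Example 3.1 below shows that the statement needs a further hypothesis.

Rates are known when a good geometry is supplied in advance. Stonyakin et al. [22] obtained rates for Hölder continuous strongly monotone VIPs from a strongly convex prox-function, proximal steps on $C$ and a known modulus. For smooth constraints in Euclidean space, Yao et al. [26] recently proved the order $N^{-1/2}$ for the distance to the solution of a strongly monotone VIP, and Wu et al. [24] gave a parameter-free method for Lipschitz monotone VIPs. In Hilbert space, Díaz Millán [6] treated nonsmooth data with a Slater point. Using an oracle for the Minty gap, he obtained the best-iterate order $N^{-1/4}$ under strong monotonicity.

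In this paper we show that no geometry has to be supplied. We keep the assumptions of [19] on $f$, allow nondifferentiable $h_i$, and assume that a Slater point is known. Theorem 3.7 then gives the following.

- The scheme converges strongly in an arbitrary Banach space, at a polynomial rate. The exponent and the constant do not depend on the space, its dimension or $m$. The scheme uses the given norm, which need not be smooth or strictly convex, and needs no modulus or Lipschitz constant.
- The rate improves by itself when the subgradients of $f$ and of the $h_i$ are Hölder continuous on bounded sets. It is linear when they are Lipschitz.
- If $E$ is 2-uniformly convex and the $h_i$ are bounded on bounded sets, a simpler inner rule gives the optimal order $N^{-1/2}$.

Theorem 3.8 gives strong convergence without a Slater point when the assumptions on $f$ hold on a larger sub-level set. Our rates count evaluations of the data. They do not count the work in the subproblems, which involve only a ball and finitely many half-spaces.

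The main new step is that a bounded strongly pseudomonotone field on a ball forces the space to be superreflexive, in a uniform way (Lemmas 3.2 and 3.3). Such rigidity is known for uniformly convex functions [3] and for Lipschitz strongly monotone operators [2]. See also [18] for a related theorem on Markov type, which we do not use. Here there is no potential, no continuity and no monotonicity. The second step is a recursive covering procedure that turns this rigidity into a rate without renorming the space.

Several tools are borrowed. The use of Ramsey's theorem follows Brunel and Sucheston [4]. One level of our recursion is a double oracle method, with a termination argument like that in [1] and regret matching [9] as its inner loop. We also use switching between constraint cuts and operator cuts (see [14]), the classical Slater correction (see [6]), nested projections (see [13]), accuracy certificates [16] and restarts (see [22]).

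Section 2 lists the known results that we need. Section 3 contains the scheme and its analysis, Section 4 two applications, and Section 5 a conclusion.

## 2. Preliminaries

All spaces are real and nonzero. We write $B(x,\rho)$ for a closed ball, $B_X$ for the closed unit ball of $X$, $t^+=\max\{t,0\}$, and $F(S)$ for the fixed point set of $S$. The linear part of a continuous affine function $\ell$ is $\nabla\ell$. We say that $\ell$ *covers* a set if $\ell>0$ on it. Thus

$$\ell(x)>\rho\|\nabla\ell\|\ \Longrightarrow\ \ell\text{ covers }B(x,\rho)\ \Longrightarrow\ \ell(x)\ge\rho\|\nabla\ell\|. \tag{2.1}$$

For $\gamma>0$, the bifunction $f$ is *strongly $\gamma$-pseudomonotone* on $C$ if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\quad x,y\in C.$$

Let $\epsilon_j$ be independent uniform signs. A space $X$ has *type $p$* if, for some $c$, we have $\mathbb E\|\sum\epsilon_jv_j\|\le c(\sum\|v_j\|^p)^{1/p}$ for all finite families. It has *cotype $p$* if the reverse inequality holds with some $c>0$. It *contains $\ell_s^n$ uniformly* if for every $n$ there is a linear $T:\mathbb R^n\to X$ with $\frac12\|v\|_s\le\|Tv\|\le\|v\|_s$. It is *superreflexive* if all its ultrapowers are reflexive. It is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$.

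**Lemma 2.1** ([11]). *If a Banach space $X$ is not reflexive, there are $e_t\in B_X$ and $\xi_s\in B_{X^*}$, $s,t\in\mathbb N$, with $\langle\xi_s,e_t\rangle=\frac12$ for $s\le t$ and $\langle\xi_s,e_t\rangle=0$ for $s>t$.*

**Lemma 2.2** ([15]). *A Banach space that does not contain $\ell_1^n$ uniformly has type $p$ for some $p>1$. A Banach space that contains $\ell_s^n$ uniformly for no $s\in(2,\infty]$ has cotype $q$ for every $q>2$.*

**Lemma 2.3** ([21]). *If the $K$-element subsets of $\mathbb N$ are coloured with finitely many colours, then all $K$-element subsets of some infinite set have the same colour.*

**Lemma 2.4** ([25]). *If $E$ is $q$-uniformly convex, there is $c_E>0$ with*

$$\Big\|\frac{x+y}2\Big\|^q\le\frac12\|x\|^q+\frac12\|y\|^q-c_E\|x-y\|^q,\quad x,y\in E.$$

**Lemma 2.5** ([7]). *Let $Y$ be a nonempty subset of a Hausdorff topological vector space, and let $K(z)$, $z\in Y$, be compact sets. If $\operatorname{conv}\{z_1,\dots,z_k\}\subset\bigcup_iK(z_i)$ for all $z_1,\dots,z_k\in Y$, then $\bigcap_{z\in Y}K(z)\ne\emptyset$.*

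**Lemma 2.6.** *Let $B$ be a closed ball in a reflexive space and let $\ell_1,\dots,\ell_k$ be continuous affine functions. If no $p\in B$ satisfies $\ell_i(p)\le0$ for all $i$, then a convex combination of the $\ell_i$ covers $B$.*

*Proof.* The image of $B$ under $(\ell_1,\dots,\ell_k)$ is compact, convex and disjoint from $(-\infty,0]^k$. Separate these two sets strictly. $\square$

## 3. Main Result

We first state the scheme. We then establish the geometric facts on which it rests, and finally its convergence.

**Statement 3.1.** Let $E$ be a Banach space and let $h_1,\dots,h_m:E\to\mathbb R$ be convex and lower semicontinuous, hence continuous. Fix subgradients $h_i'(x)\in\partial h_i(x)$ and put $h=\max_ih_i$.

**Assumption 3.2.** The bifunction satisfies:

- A1. $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous, for $x\in C$;
- A2. $f$ is strongly $\gamma$-pseudomonotone on $C$;
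- A3. $Sol(C,f)\neq\emptyset$;
- A4. a selection $g(x)\in\partial(f(x,\cdot))(x)$, $x\in C$, is given and is bounded on bounded sets.

**Assumption 3.3.** The set $C$ is given by (1.2), and a point $u$ with $\sigma:=-h(u)>0$ is known.

For the analysis only, fix $r,G>0$ such that $B(u,r)\subset C$ and $\|g\|\le G$ on $B(u,r)$, and put

$$\kappa=\frac{\gamma r}{2G}. \tag{3.1}$$

Some conclusions use the following optional condition, where $\nu\in[0,1]$.

**(H$_\nu$)** On bounded subsets of their domains, $g$ and all $h_i'$ are bounded and Hölder continuous with exponent $\nu$.

Condition (H$_0$) involves no continuity. It holds whenever the $h_i$ are bounded on bounded sets.

Define the Slater correction

$$\pi(x)=\frac{\sigma x+h(x)^+u}{\sigma+h(x)^+}.$$

Convexity of $h$ gives $\pi(x)\in C$. For $\eta>0$, $y\in C$, $w\in E$ and $1\le i\le m$, put

$$\ell^0_y(p)=\langle g(y),p-y\rangle+\eta,\qquad \ell^i_w(p)=h_i(w)+\langle h_i'(w),p-w\rangle .$$

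Note that $\ell_w^i\le h_i\le0$ on $C$. A *cut* is a finite linear combination of these functions with nonnegative coefficients, stored together with its coefficients.

**Procedure 3.4** (covering a small ball). The input is $B(w,\delta)$ and $\eta$.

(a) Put $\tau=\min\{\frac12,\delta\log(2+1/\delta)\}$ and $v=(1-\tau)w+\tau u$. If $v\in C$, let $\ell=\ell_v^0$. Otherwise let $\ell=\ell^i_v$ for some $i$ with $h_i(v)>0$. If $\ell$ covers $B(w,\delta)$, return it.

(b) Otherwise form the relaxed set

$$W=\{p\in B(w,\delta):\ell_w^i(p)\le0,\ i=1,\dots,m\}.$$

If $W=\emptyset$, return a convex combination of the $\ell_w^i$ that covers $B(w,\delta)$.

(c) Otherwise compute

$$z\in\operatorname*{argmin}_{p\in W}\langle g(\pi(w)),p\rangle,\qquad y=\pi(z).$$

If $\ell_y^0$ covers $W$, return a convex combination of $\ell_y^0,\ell_w^1,\dots,\ell_w^m$ that covers $B(w,\delta)$. If it does not, report *failure*.

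One execution of Procedure 3.4 is a *call*. A call evaluates $g$ at no more than three points, all in $C$, and the constraints at no more than three points.

**Procedure 3.5** (covering a large ball). The input is $x,\delta,\eta$ and an integer $j\ge0$. The output is a cut covering $B(x,2^j\delta)$. The procedure is abandoned as soon as a call fails. One of the following rules is used throughout.

*Rule I (any norm).* If $j=0$, apply Procedure 3.4 to $B(x,\delta)$. If $j\ge1$, put $\rho=2^{j-1}\delta$ and $p_1=x$, and perform the following round for $k=1,2,\dots$

1. Set $s_1=\dots=s_k=0$. For $t=1,\dots,64k$, do the following.
   - Put $w_t=\sum_is_i^+p_i/\sum_is_i^+$, or $w_t=p_1$ if the denominator is zero.
   - Use Rule I with $j-1$ to obtain a cut $\ell_t$ covering $B(w_t,\rho)$. If $\ell_t$ is constant, return it.
   - Otherwise scale it so that $\|\nabla\ell_t\|=1$, and add $\langle\nabla\ell_t,w_t-p_i\rangle$ to $s_i$ for each $i\le k$.
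2. Let $\bar\ell_k$ be the mean of these $64k$ cuts. If some $p\in B(x,2\rho)$ satisfies $\bar\ell_i(p)\le0$ for all $i\le k$, take it as $p_{k+1}$. Otherwise return a convex combination of $\bar\ell_1,\dots,\bar\ell_k$ that covers $B(x,2\rho)$.

*Rule II ($q$-uniformly convex norm).* Put $w_1=x$. For $t=1,2,\dots$, apply Procedure 3.4 to $B(w_t,\delta)$ to obtain $\ell_t$, and let $P_t=\{p:\ell_1(p)\le0,\dots,\ell_t(p)\le0\}$. If $P_t$ meets $B(x,2^j\delta)$, let $w_{t+1}$ be the point of $P_t$ nearest to $x$. Otherwise return a convex combination of $\ell_1,\dots,\ell_t$ that covers this ball.

**Algorithm 3.6.**

**Step 0.** Set $x_0=u$, $R_0=\mu_0=1$ and $n=0$.

**Step 1.** Put $\eta_n=\mu_nR_n^2$. For $j=0,1,\dots$, run Procedure 3.5 with $x=x_n$, $\delta=2^{-j}R_n$ and $\eta=\eta_n$, until a run returns a cut $\Phi_n$. This cut covers $B(x_n,R_n)$.

**Step 2.** Let $\sum_kt_k\ell^0_{y_k}$ be the part of $\Phi_n$ that comes from $g$. Scale $\Phi_n$ so that $\sum_kt_k=1$, and put $\bar y_n=\sum_kt_ky_k$.

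**Step 3.** Set

$$(x_{n+1},R_{n+1},\mu_{n+1})=\begin{cases}(\bar y_n,\ R_n/2,\ \mu_n),&\text{if }\|\nabla\Phi_n\|\le2\mu_nR_n\quad\text{(acceptance)},\\ (x_n,\ 2R_n,\ \mu_n/2),&\text{otherwise}\quad\text{(rejection)}.\end{cases}$$

**Step 4.** Increase $n$ by one and return to Step 1.

Lemmas 3.1 and 3.2 will show that $E$ is reflexive. The minimizers above therefore exist, and Lemma 2.6 supplies the convex combinations.

Call a map $a:B_X\to B_{X^*}$ a *$\kappa$-field* on $X$ if

$$\max\{\langle a(x),x-y\rangle,\ \langle a(y),y-x\rangle\}\ge\kappa\|x-y\|^2,\quad x,y\in B_X. \tag{3.2}$$

**Lemma 3.1.** *For $x,y\in C$,*

$$\langle g(x),y-x\rangle\ge0\ \Longrightarrow\ \langle g(y),y-x\rangle\ge\gamma\|y-x\|^2. \tag{3.3}$$

*The EP has exactly one solution $x^*$, and it is the only point of $C$ satisfying*

$$\langle g(y),y-x^*\rangle\ge\gamma\|y-x^*\|^2,\quad\text{for all }y\in C. \tag{3.4}$$

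*Moreover, $a(x)=g(u+rx)/G$ is a $\kappa$-field on $E$, with $\kappa$ as in (3.1).*

*Proof.* By A1 and A4, $f(x,y)\ge\langle g(x),y-x\rangle$ on $C\times C$. Together with A2, this gives (3.3), and (3.4) for every solution. If two points satisfy (3.4), take $y$ to be their midpoint and add the two inequalities. The left sides cancel, so the points coincide.

Let $x,y\in C$ have midpoint $z$. The numbers $\langle g(z),x-z\rangle$ and $\langle g(z),y-z\rangle$ sum to zero, so we may assume that the first is nonnegative. By (3.3),

$$\langle g(x),x-y\rangle=2\langle g(x),x-z\rangle\ge\tfrac\gamma2\|x-y\|^2 .$$

Rescaling gives (3.2). $\square$

**Lemma 3.2.** *A Banach space $X$ that carries a $\kappa$-field $a$, for some $\kappa>0$, is reflexive.*

*Proof.* **Part 1: $X$ has nontrivial type.** For $\epsilon\in\Omega=\{-1,1\}^n$, let $\epsilon^i$ be $\epsilon$ with its $i$th sign reversed. Suppose that points $x_\epsilon\in B_X$ satisfy $\|x_\epsilon-x_{\epsilon^i}\|\ge t$ for all $\epsilon$ and $i$. Assign each of the $n2^{n-1}$ edges of $\Omega$ to an endpoint that attains the maximum in (3.2). Some vertex $\epsilon$ receives a set $I$ of at least $n/2$ edges. Applying $a(x_\epsilon)$, we get

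$$\Big\|\sum_{i\in I}(x_\epsilon-x_{\epsilon^i})\Big\|\ge\frac{\kappa t^2n}2. \tag{3.5}$$

Suppose that $X$ contains $\ell_1^n$ uniformly. Give $\Omega$ the uniform probability and choose a linear $T:L_1(\Omega)\to X$ with $\frac12\|\varphi\|_1\le\|T\varphi\|\le\|\varphi\|_1$. The functions $\varphi_\epsilon(\omega)=\prod_i(1+\frac12\epsilon_i\omega_i)$ are probability densities, and

$$\varphi_\epsilon-\varphi_{\epsilon^i}=Z_i\varphi_\epsilon,\qquad Z_i=\frac{\epsilon_i\omega_i}{1+\frac12\epsilon_i\omega_i}.$$

Under the density $\varphi_\epsilon$ the $Z_i$ are independent, with values $\frac23$ and $-2$ of probabilities $\frac34$ and $\frac14$. They have mean $0$, absolute mean $1$ and variance $\frac43$. So (3.5) applies to $x_\epsilon=T\varphi_\epsilon$ with $t=\frac12$, and gives $\kappa n/8\le\sqrt{4n/3}$. This is false for large $n$. By Lemma 2.2, $X$ has type $p>1$, and hence

$$\beta_k:=\sup_{\|v_j\|\le2}\ \frac1k\,\mathbb E\Big\|\sum_{j=1}^k\epsilon_jv_j\Big\|\to0,\quad\text{as }k\to\infty. \tag{3.6}$$

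**Part 2: stabilization.** Suppose that $X$ is not reflexive, and take $e_t,\xi_s$ from Lemma 2.1. Fix integers $M,k\ge2$ and a number $\zeta>0$. Put $Q=M^3$ and $K=3MQk$. For $T=\{t_1<\dots<t_K\}\subset\mathbb N$, let

$$x_T=\frac1K\sum_{t\in T}e_t\in B_X .$$

Colour each $K$-element set $T$ by the numbers $\langle a(x_T),e_t\rangle$, $t\in T$. Colour each $(K+1)$-element set $Y$ by the numbers $\langle a(x_{Y\setminus\{t\}}),e_t\rangle$, $t\in Y$. In both cases list the numbers by increasing $t$ and round them to a finite $\zeta$-net of $[-1,1]$. Apply Lemma 2.3 twice and relabel the resulting subsequence of $(e_t,\xi_t)$. We obtain $\alpha_1,\dots,\alpha_K,b_0,\dots,b_K\in[-1,1]$ such that, for every $T$,

$$|\langle a(x_T),e_{t_j}\rangle-\alpha_j|\le\zeta,\qquad|\langle a(x_T),e_t\rangle-b_j|\le\zeta. \tag{3.7}$$

The second inequality holds whenever $t\notin T$ and exactly $j$ elements of $T$ are smaller than $t$.

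Choose $t_j\in\{2j-1,2j\}$ independently and uniformly, and let $\tilde t_j$ be the other element of the pair. The number of elements of $T$ below $\tilde t_j$ is $j-1$ or $j$, each with probability $\frac12$. Also $e_{t_j}-e_{\tilde t_j}=\epsilon_j(e_{2j}-e_{2j-1})$ with independent uniform signs. Apply $a(x_T)$ to $\frac1k\sum_{j=s+1}^{s+k}(e_{t_j}-e_{\tilde t_j})$ and take expectations. By (3.6) and (3.7), for $0\le s\le K-k$,

$$A_s:=\frac1k\sum_{j=s+1}^{s+k}\alpha_j\le\frac1k\sum_{j=s+1}^{s+k}\frac{b_{j-1}+b_j}2+\beta_k+2\zeta. \tag{3.8}$$

**Part 3: choice of blocks.** For $0\le s\le K-k$ put

$$U_s=\sum_{j=1}^{k-1}\frac{j(k-j)}{2k}\,b_{s+j}.$$

Then $|U_s|\le k^2/12$. For $0<s<K-k$, comparison of coefficients gives

$$\Delta_s:=U_{s-1}-2U_s+U_{s+1}=\frac{b_s+b_{s+k}}2-\frac1k\sum_{j=s+1}^{s+k}\frac{b_{j-1}+b_j}2. \tag{3.9}$$

For $l=0,\dots,M-1$ and $c=(3l+1)Qk$, we have

$$\sum_{|i|<Qk}(Qk-|i|)\,\Delta_{c+i}=U_{c-Qk}-2U_c+U_{c+Qk}\ge-\frac{k^2}3 .$$

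The weights sum to $Q^2k^2$. Hence there is $s_l$ with $3lQk<s_l<(3l+2)Qk$ and $\Delta_{s_l}\ge-1/(3Q^2)$. By (3.8) and (3.9),

$$A_{s_l}-\frac{b_{s_l}+b_{s_l+k}}2\le\frac1{3Q^2}+\beta_k+2\zeta. \tag{3.10}$$

The blocks $I_l=\{s_l+1,\dots,s_l+k\}$ lie in $\{2,\dots,K-1\}$, and $s_l+k<s_{l+1}$.

Put $\lambda_l=(b_{s_l+k}-b_{s_l})/2\in[-1,1]$. The $2^M$ subset sums of the $\lambda_l$ lie in an interval of length $M$. Subtracting two closest ones, we find $\chi_l\in\{-1,0,1\}$, not all zero, with

$$\Big|\sum_l\chi_l\lambda_l\Big|\le\frac M{2^M-1}. \tag{3.11}$$

**Part 4: two points that violate (3.2).** Choose $T=\{t_1<\dots<t_K\}$ and $T'=\{t_1'<\dots<t_K'\}$ as follows.

- If $j$ lies in no block $I_l$ with $\chi_l\ne0$, then $t_j=t_j'$.
- If $\chi_l=1$, all $t_j$ with $j\in I_l$ precede all $t_j'$ with $j\in I_l$.
- If $\chi_l=-1$, all $t_j'$ with $j\in I_l$ precede all $t_j$ with $j\in I_l$.

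Let $j\in I_l$. The number of elements of $T$ below $t_j'$ is $s_l+k$ if $\chi_l=1$, and $s_l$ if $\chi_l=-1$. Therefore (3.7), (3.10) and (3.11) give

$$\langle a(x_T),x_T-x_{T'}\rangle\le\frac kK\sum_{l:\,\chi_l\ne0}\Big(A_{s_l}-\frac{b_{s_l}+b_{s_l+k}}2-\chi_l\lambda_l+2\zeta\Big)\le\frac{kM}K\,\Theta,$$

where

$$\Theta=\frac1{3Q^2}+\beta_k+4\zeta+\frac1{2^M-1}.$$

Interchanging $T$ and $T'$ replaces $\chi$ by $-\chi$. So the same bound holds for $\langle a(x_{T'}),x_{T'}-x_T\rangle$.

Take $l$ with $\chi_l\ne0$ and put $s=\max\{t_{s_l+1},t'_{s_l+1}\}$. The numbers of elements of $T$ and of $T'$ in $[s,\infty)$ differ by exactly $k$. Applying $\xi_s$ gives $\|x_T-x_{T'}\|\ge k/(2K)$. Now (3.2) yields

$$\kappa\le\frac{4MK}k\,\Theta=12M^5\,\Theta .$$

Letting $\zeta\to0$ and $k\to\infty$, we obtain $\kappa\le4/M+12M^5/(2^M-1)$. This is false for large $M$. $\square$

Call a finite or infinite sequence $(p_i)$ in $B_X$ a *chain* if, for each $i$ other than a last index,

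$$\operatorname{dist}\big(\operatorname{conv}\{p_j:j\le i\},\ \operatorname{conv}\{p_j:j>i\}\big)\ge\tfrac14 .$$

**Lemma 3.3.** *For each $\kappa>0$ there is an integer $n(\kappa)$ such that, in every Banach space carrying a $\kappa$-field, all chains have length at most $n(\kappa)$. Every such space is superreflexive.*

*Proof.* Let $X$ be an ultraproduct, along an ultrafilter $\mathcal U$, of spaces $X_n$ with $\kappa$-fields $a_n$. For each $x\in B_X$ fix a representative $(x_n)$ with $x_n\in B_{X_n}$, and define $\langle a(x),y\rangle=\lim_{\mathcal U}\langle a_n(x_n),y_n\rangle$. Inequality (3.2) passes to the limit, so $X$ is reflexive by Lemma 3.2. This proves the second assertion.

If the first assertion fails, choose $X_n$ containing a chain of length $n$, and a free ultrafilter on $\mathbb N$. Then $X$ contains an infinite chain $(p_i)$. Let $p$ be a weak cluster point of it. By Mazur's theorem, $p$ lies in the closed convex hull of every tail. In particular, $p$ is within $\frac18$ of $\operatorname{conv}\{p_j:j\le i\}$ for some $i$. Since $p$ also lies in the closure of $\operatorname{conv}\{p_j:j>i\}$, we have a contradiction. $\square$

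From now on, put $q(\kappa)=\log_2\big(64\,n(\kappa)^2\big)$.

**Lemma 3.4.** *Rule I makes at most $2^{q(\kappa)j}$ calls. In a $q$-uniformly convex space, Rule II makes at most $1+2^{qj}/(2c_E)$ calls. Under either rule, every ball passed to Procedure 3.4 lies in $B(x,2^{j+1}\delta)$.*

*Proof.* Consider round $k$ of Rule I. The increments $d_i=\langle\nabla\ell_t,w_t-p_i\rangle$ satisfy $|d_i|\le4\rho$, and the choice of $w_t$ gives $\sum_is_i^+d_i=0$. Hence

$$\sum_i\big((s_i+d_i)^+\big)^2\le\sum_i(s_i^++d_i)^2\le\sum_i(s_i^+)^2+16k\rho^2 .$$

After $64k$ steps we therefore have $s_i\le32k\rho$. By (2.1), $\ell_t(w_t)\ge\rho$, so

$$\bar\ell_k(p_i)\ge\rho-\frac{s_i}{64k}\ge\frac\rho2,\quad i\le k .$$

On the other hand, $\bar\ell_k(p_i)\le0$ for $i>k$, and $\|\nabla\bar\ell_k\|\le1$. Thus the points $(p_i-x)/(2\rho)$ form a chain. By Lemma 3.3, at most $n(\kappa)$ rounds are started. Level $j$ therefore uses level $j-1$ at most $64\,n(\kappa)^2$ times, with centres in $B(x,2^j\delta)$. Induction on $j$ gives both claims for Rule I.

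In Rule II, $\ell_t(w_{t+1})\le0$, so $\|w_{t+1}-w_t\|>\delta$. Put $P_0=E$. The midpoint of $w_t$ and $w_{t+1}$ lies in $P_{t-1}$, so it is no nearer to $x$ than $w_t$ is. Lemma 2.4 gives

$$\|w_{t+1}-x\|^q\ge\|w_t-x\|^q+2c_E\delta^q .$$

All $w_t$ lie in $B(x,2^j\delta)$, and both claims follow. $\square$

**Lemma 3.5.** *Let $\Lambda\ge1$, $V=B(u,\Lambda)$ and $B(w,\delta)\subset V$. Let $L$ bound $\|g\|$ on $C\cap V$. Under* (H$_\nu$), *let $L$ also bound the $\|h_i'\|$ on $V$ and the Hölder constants of $g$ and the $h_i'$ there. There is $c_1$, depending only on $\Lambda,L,r,\sigma$, such that Procedure 3.4 does not fail in either of the following cases:*

(i) *$\delta\le1/c_1$ and $c_1\delta\log(2+1/\delta)<\eta$;*

(ii) (H$_\nu$) *holds and $c_1\delta^{1+\nu}<\eta$.*

*Proof.* (i) For large $c_1$ we have $\tau=\delta\log(2+1/\delta)\ge\delta\max\{1,1/r\}$. Suppose first that $v\notin C$. Then $\ell(v)>0$. Also $\ell\le0$ on $B(u,r)$, so $\ell(u)\le-r\|\nabla\ell\|$. Therefore

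$$(1-\tau)\ell(w)=\ell(v)-\tau\ell(u)>\tau r\|\nabla\ell\|\ge\delta\|\nabla\ell\|,$$

and $\ell$ covers $B(w,\delta)$ by (2.1). If $v\in C$, then on $B(w,\delta)$ we have

$$\ell\ge\eta-L(\delta+\tau\Lambda)\ge\eta-2L\Lambda\tau>0,$$

provided $c_1\ge2L\Lambda$. In both cases (a) returns a cut.

(ii) We may assume that (c) is reached. Since $\ell_w^i(z)\le0$ and $\|z-w\|\le\delta$, we have $h_i(w)\le L\delta$. The subgradient inequality at $z$ gives

$$h_i(z)\le\ell_w^i(z)+\langle h_i'(z)-h_i'(w),z-w\rangle\le L\delta^{1+\nu}.$$

For $x\in V$ we have $\pi(x)\in C\cap V$ and $\|\pi(x)-x\|\le\Lambda h(x)^+/\sigma$. As $\delta\le\Lambda$, it follows that

$$\|y-z\|\le c\delta^{1+\nu},\qquad\|y-\pi(w)\|\le c\delta,$$

with $c\ge1$ depending only on $\Lambda,L,\sigma$. For $p\in W$, the choice of $z$ gives

$$\begin{aligned}\langle g(y),p-y\rangle&=\langle g(\pi(w)),p-z\rangle+\langle g(y)-g(\pi(w)),p-z\rangle+\langle g(y),z-y\rangle\\&\ge0-2\delta L(c\delta)^\nu-Lc\delta^{1+\nu}\ \ge\ -3Lc\,\delta^{1+\nu}.\end{aligned}$$

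So $\ell_y^0$ covers $W$ when $c_1\ge3Lc$. $\square$

**Lemma 3.6.** *Put $D=\max\{1,8/\gamma,G/\gamma\}$ and $\Lambda=(4D)^7$. Algorithm 3.6 is well defined, and for every $n$,*

$$x_n\in C,\quad\|x_n-x^*\|\le\Lambda2^{-n},\quad R_n\le\Lambda2^{-n},\quad\eta_n\ge4^{-n},\quad B(x_n,2R_n)\subset B(u,\Lambda).$$

*Proof.* Suppose that $x_n\in C$. All calls in Step 1 concern balls inside $B(x_n,2R_n)$. By Lemmas 3.4 and 3.5(i), Step 1 ends after finitely many calls. Since $\Phi_n(x_n)>0$ and every $\ell_w^i$ with $i\ge1$ is nonpositive on $C$, we have $\sum_kt_k>0$. So Step 2 is possible, and $\bar y_n,x_{n+1}\in C$.

By (2.1), (3.4) and the convexity of $\|\cdot\|^2$,

$$(R_n-\|x_n-x^*\|)\,\|\nabla\Phi_n\|\le\Phi_n(x^*)\le\mu_nR_n^2-\gamma\|\bar y_n-x^*\|^2. \tag{3.12}$$

Put $d_n=\|x_n-x^*\|/R_n$. We record three facts.

1. If $d_n\le\frac12$, then (3.12) gives $\|\nabla\Phi_n\|\le2\mu_nR_n$, so the step is an acceptance.
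2. After a rejection, $d_{n+1}=d_n/2$.
3. After an acceptance, (3.12) gives $\gamma\|x_{n+1}-x^*\|^2\le\mu_nR_n^2\big(1+2(d_n-1)^+\big)$. Hence $d_{n+1}^2\le(8\mu_n/\gamma)\max\{1,d_n\}$.

Taking $y=u$ in (3.4) gives $d_0\le G/\gamma\le D$. Since $\mu_n\le1$, induction gives $d_n\le D$ for all $n$. Consequently $d_{n+1}^2\le\mu_nD^2$ after each acceptance.

Let $b=\lceil\log_2(2D)\rceil$. After $2b$ rejections we have $\mu_n\le(2D)^{-2}$. From then on an acceptance produces $d_{n+1}\le\frac12$, so by fact 1 all later steps are acceptances. A run of $b$ further rejections also produces $d_n\le\frac12$. Hence there are at most $3b$ rejections in all.

If $k$ of the first $n$ steps are rejections, then $R_n=4^k2^{-n}$ and $\eta_n=8^k4^{-n}$. Since $2^b\le4D$, we get $R_n\le(4D)^62^{-n}$. The remaining claims follow from $\|x_n-x^*\|\le DR_n$ and

$$\|x_n-u\|+2R_n\le D+(D+2)(4D)^6\le\Lambda. \qquad\square$$

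We can now prove the main theorem. Let $x(N)$ denote the last iterate that is available after $N$ calls.

**Theorem 3.7.** *Let $E$ be any real Banach space, let the $h_i$ be as in Statement 3.1, and let Assumptions 3.2 and 3.3 hold. Either use Rule I and put $q=q(\kappa)$, or suppose that $E$ is $q$-uniformly convex and use Rule II. Then the sequence $\{x_n\}$ of Algorithm 3.6 lies in $C$ and converges strongly to the unique solution $x^*$ of (1.1). For all $N\ge2$:*

(i) *$\|x(N)-x^*\|\le cN^{-1/q}\log N$;*

(ii) *if* (H$_\nu$) *holds with $0\le\nu<1$, then $\|x(N)-x^*\|\le cN^{-\frac{1+\nu}{q(1-\nu)}}$;*

(iii) *if* (H$_1$) *holds, then $\|x(N)-x^*\|\le ce^{-N/c}$.*

*Under Rule I, $c$ depends only on $\gamma,r,G,\sigma,\nu$ and the bound $L$ of Lemma 3.5 on $B(u,\Lambda)$, with $\Lambda$ from Lemma 3.6. In particular, neither $q$ nor $c$ depends on $E$ or $m$. Under Rule II, $c$ also depends on $q$ and $c_E$.*

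*If $S$ is any mapping with $\Gamma=Sol(C,f)\cap F(S)\ne\emptyset$, then the limit is the only point of $\Gamma$.*

*Proof.* Feasibility and strong convergence are contained in Lemma 3.6. The last assertion follows from the uniqueness in Lemma 3.1. It remains to count calls. Below, $c$ denotes constants with the stated dependence.

By Lemmas 3.4 and 3.6, every call concerns a ball in $B(u,\Lambda)$, and $\eta_n\ge4^{-n}$. By Lemma 3.5, no call of iteration $n$ fails once $\delta\le\delta_n$, where

$$\delta_n=\frac{4^{-n}}{c\,(n+1)}\ \text{ in general},\qquad\delta_n=\frac{4^{-n/(1+\nu)}}c\ \text{ under (H}_\nu).$$

The last index $j$ tried in Step 1 therefore satisfies $2^j\le\max\{1,2R_n/\delta_n\}$. By Lemma 3.4, the runs with indices $0,\dots,j$ together make at most $c2^{qj}$ calls. Recall that $R_n\le\Lambda2^{-n}$. Summing over the iterations $0,\dots,n$, we find that the number $N_n$ of calls made in them satisfies

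$$N_n\le\begin{cases}c\,\big((n+1)2^n\big)^q,&\text{in general},\\ c\,2^{nq(1-\nu)/(1+\nu)},&\text{under (H}_\nu),\ \nu<1,\\ c\,(n+1),&\text{under (H}_1).\end{cases}$$

If $x(N)=x_n$, then $N<N_n$ and $\|x(N)-x^*\|\le\Lambda2^{-n}$. The second and third bounds give (ii) and (iii). The first gives $2^{-n}\le c(n+1)N^{-1/q}$, which proves (i) when $2^n\le N$. When $2^n>N$, (i) is immediate. $\square$

The Slater point can be dropped if $f$ is well behaved slightly beyond $C$. Put $C^\varepsilon=\{x:h(x)\le\varepsilon\}$.

**Theorem 3.8.** *Let $E$ be any real Banach space, let the $h_i$ be as in Statement 3.1, let $C$ be given by (1.2), and let $u\in C$. Suppose that $Sol(C,f)\ne\emptyset$ and that A1, A2 and A4 hold on $C^{\varepsilon_0}$ for some $\varepsilon_0>0$. Take $\varepsilon_n\in(0,\varepsilon_0]$ with $\varepsilon_n\to0$. Let $\hat x_n$ be the $n$th iterate of Algorithm 3.6, with Rule I, for the constraints $h_i-\varepsilon_n$. Then $\hat x_n$ converges strongly to the unique point $x^*$ of $Sol(C,f)$.*

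*Proof.* The point $u$ is a Slater point of every $C^{\varepsilon_n}$. By Lemmas 3.1 and 3.2, $E$ is reflexive. For $z\in C^{\varepsilon_n}$, the set

$$K(z)=\{p\in C^{\varepsilon_n}:\gamma\|z-p\|^2\le\langle g(z),z-p\rangle\}$$

is closed, convex and bounded, hence weakly compact. If $p\in\operatorname{conv}\{z_1,\dots,z_k\}$, then $\langle g(p),z_i-p\rangle\ge0$ for some $i$, so $p\in K(z_i)$ by (3.3). Lemma 2.5 gives $p_n\in C^{\varepsilon_n}$ with

$$\gamma\|z-p_n\|^2\le\langle g(z),z-p_n\rangle,\quad\text{for all }z\in C^{\varepsilon_n}. \tag{3.13}$$

The proof of Lemma 3.6 uses only that $x^*$ is feasible and satisfies (3.4), so it applies to $p_n$. Its constant $\Lambda$ depends only on $\gamma$ and $G$. One $G$ serves for all $n$ if the radii $r$ are taken at most $1$. Thus $\|\hat x_n-p_n\|\le\Lambda2^{-n}$, and $\|p_n-u\|\le G/\gamma$.

Let a subsequence of $\{p_n\}$ converge weakly to $p$. Weak lower semicontinuity of $h$ gives $p\in C$. Taking $z=p$ in (3.13) shows that this subsequence converges strongly. Passing to the limit in (3.13) for $z\in C$, we see that $p$ satisfies (3.4). So $p=x^*$ by Lemma 3.1. Hence $p_n\to x^*$, and $\hat x_n\to x^*$. $\square$

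**Remark 3.1.** By Lemma 3.3, the assumptions on the data can be met only in a superreflexive space. This is a conclusion and need not be checked, and Rule I never uses an equivalent uniformly convex norm. The independence of $q$ and $c$ from the space has content already in finite dimensions, where every norm admits admissible data.

If renorming is allowed, more can be said. Suppose that $E$ contains $\ell_s^n$ uniformly. Then (3.5), applied to $x_\epsilon=n^{-1/s}T\epsilon$, gives $\kappa n^{1-2/s}\le4$ for all $n$, so $s\le2$. By Lemma 2.2, $E$ has cotype $q$ for every $q>2$. A UMD space of cotype $q$ has an equivalent $q$-uniformly convex norm (see [20]). In a UMD space, Rule II in such a norm therefore gives Theorem 3.7 with any prescribed $q>2$.

We close the section with three examples. The first explains why Theorems 3.7 and 3.8 each contain a hypothesis that is absent from [19].

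**Example 3.1** (Theorem 3.5 of [19] needs a further hypothesis). We use the notation of [19] and read its Halpern step as it is used in [19, (3.12)]. In Euclidean $\mathbb R^2$ take $h_1(s,t)=t^2$, $S=I$ and $f(x,y)=\langle g(x),y-x\rangle$, where

$$g(s,0)=(s,1),\qquad g(s,t)=(s-1,1)\quad\text{for }t\ne0 .$$

Then $f$ is strongly monotone on $C=\mathbb R\times\{0\}$, and $\Gamma=\{0\}$. Let $u=x_0=x_1=0$, $\beta_1=\mu=\frac12$, $\alpha_n=1/(n+1)$ and $\theta_n=\alpha_n^2$.

The first iteration gives $x_2=(\frac14,-\frac14)$ and $\beta_2=\frac14$. For $n\ge2$, induction shows that $w_n=(s,t)$ has $t<0$, that $\beta_n=\frac14$, and that

$$C_n=Q_n=\mathbb R\times[t/2,\infty),\qquad y_n=\big(1+\tfrac{13}{16}(s-1),\ t/2\big).$$

So $a_n=\|x_n-(1,0)\|$ satisfies $a_{n+1}\le\alpha_n+\frac{13}{16}\max\{a_n,a_{n-1}\}$, whence $a_n=O(1/n)$. The condition $\sum\|x_n-x_{n-1}\|^2<\infty$ of [19] holds, yet $x_n\to(1,0)\notin\Gamma$.

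**Example 3.2** (the order $N^{-1/2}$ is optimal). This is the classical construction of [17]. Let $C$ be the unit ball of $\ell_2$, with $h_1(x)=\|x\|^2-1$ and $u=0$. For signs $\epsilon_1,\dots,\epsilon_{2N}$ put

$$\varphi(x)=\max_{i\le2N}\epsilon_ix_i,\qquad f(x,y)=\langle x,y-x\rangle+\varphi(y)-\varphi(x).$$

Let $g(x)=x+\epsilon_ie_i$, where $i$ is the first maximizing index in some fixed ordering. Assumptions 3.2 and 3.3 and (H$_0$) hold with $\gamma=r=\sigma=1$ and $G=2$. The solution is $x^*=-\frac1{2N}\sum\epsilon_ie_i$.

Consider a deterministic method that learns about $f$ only through $N$ values of $g$. At each query $x$, append to the ordering an unused index with largest $|x_i|$, and choose $\epsilon_i$ so that $\epsilon_ix_i=|x_i|$. The answer does not depend on later choices. After $N$ queries, $N$ signs are still free, and reversing them moves $x^*$ by $N^{-1/2}$. So the error is at least $\frac12N^{-1/2}$ on some instance. This matches Theorem 3.7(ii) with $q=2$ and $\nu=0$.

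**Example 3.3** (inequality (3.4) alone gives no space-independent rate). Convergence proofs commonly use A2 only through (3.4). Let $C$ be the unit ball of $\ell_\infty^{N+1}$ and let $x^*=(\epsilon_1,\dots,\epsilon_{N+1})$. At the $k$th distinct query $y$ of a deterministic method, choose $\epsilon_k=\pm1$ with $\epsilon_ky_k\le0$, and answer $g(y)=-\epsilon_ke_k^*$. Then

$$\langle g(y),y-x^*\rangle\ge1\ge\tfrac14\|y-x^*\|^2 .$$

At all other points let $g(y)$ be a unit functional norming $y-x^*$. Thus (3.4) holds with $\gamma=\frac14$ and $\|g\|\le1$. After $N$ queries one sign is still free, so the error is at least $1$ on some instance. Theorem 3.7 therefore needs A2 away from the solution, which is what Lemma 3.2 exploits.

## 4. Applications

### 4.1. Variational Inequality Problem

An operator $A:C\to E^*$ is strongly $\gamma$-pseudomonotone if, for $x,y\in C$,

$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2 .$$

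The VIP asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$.

**Theorem 4.1.** *Let $E$ be any real Banach space, let the $h_i$ be as in Statement 3.1, and let Assumption 3.3 hold. Let $A$ be strongly $\gamma$-pseudomonotone and bounded on bounded sets, and suppose that the VIP has a solution. Then Algorithm 3.6, with $g=A$ and Rule I, converges strongly to it with error $O(N^{-1/q(\kappa)}\log N)$. If $A$ and the $h_i'$ are Lipschitz on bounded sets, the error decreases geometrically in $N$.*

*Proof.* The bifunction $f(x,y)=\langle Ax,y-x\rangle$ satisfies Assumption 3.2 with $g=A$. Apply Theorem 3.7. $\square$

### 4.2. Fixed Point Problem

The common solution problem of [19] is covered by the last assertion of Theorem 3.7. Since $\Gamma$ is a single point, the mapping $S$ needs no nonexpansiveness or closedness property and is never evaluated.

Fixed points can also be computed directly. Let $E$ be a Hilbert space and let Assumption 3.3 hold, with the $h_i$ bounded on bounded sets. Let $T:C\to C$ be bounded on bounded sets, have a fixed point, and satisfy

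$$\langle Tx-Ty,x-y\rangle\le(1-\gamma)\|x-y\|^2,\quad x,y\in C,$$

for some $\gamma>0$. Then $A=I-T$ is strongly monotone, and the fixed point solves the VIP. By Theorem 3.7, Rule II approximates it with error $O(N^{-1/2})$, even when $T$ is discontinuous.

## 5. Conclusion

For a solvable strongly pseudomonotone EP with bounded diagonal subgradients and a Slater point, the bifunction itself provides the geometry that a totally relaxed method needs. Uniform convexity and smoothness of the norm, differentiability of the constraints and summability conditions on the iterates can all be removed. Strong convergence then holds at a polynomial rate that does not depend on the space, and at a linear rate for Lipschitz subgradients.

The exponent $q(\kappa)$ comes from a compactness argument, and we have no useful numerical bound for it. For constraints bounded on bounded sets, the optimal order $N^{-1/2}$ is attained in 2-uniformly convex spaces. Whether it can be attained in every Banach space is not settled here.
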